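\documentclass[11pt]{article}
\usepackage{geometry,booktabs,amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\D{\mathrm{d}}
\def\JJ{\mathcal{J}}
\def\EE{\mathcal{E}}
\def\MM{\mathcal{M}}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title{Antipodal points and the estimation of isotropic covariances on regions of spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a centred isotropic Gaussian field on the sphere $\SS^d$, observed once on a closed Lipschitz region $D$. For two covariances with positive $d$-Schoenberg coefficients, those of the first being comparable to $(n+1)^{-1-2\nu}$ with $\nu>0$, we prove that the Gaussian measures are equivalent on $D$ if and only if the difference of the kernels lies in the Sobolev space of order $d+2\nu$ over $D\times D$. We then determine, for $d=2,3$, when and how fast one can estimate the range of the Mat\'ern covariance with great circle distance and known smoothness $\nu\le1/2$. Consistent estimation is possible exactly when $\iint_{D\times D}|x+y|^{2-2d-4\nu}\,\D x\,\D y$ diverges. For the exponential covariance this means that $D$ contains two antipodal points. For arbitrary sampling sites, maximum likelihood over a compact neighbourhood of the true parameter is asymptotically normal and efficient whenever a consistent estimator exists. For $N$ quasi-uniform or uniformly random sites in $D$, the optimal rate is given by a truncation of the same integral. For the exponential covariance on $\SS^2$ it is $N^{-1/2}$ on a cap larger than a hemisphere, $N^{-1/4}$ on a hemisphere, and $(\log N)^{-1/2}$ on a lune of angle less than $\pi$.
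\end{abstract}

\section{Introduction}

Positive definite functions of the great circle distance have become standard covariance models for global data. An overview is given in \cite{gneiting}, together with a list of open problems. One of these concerns the equivalence of Gaussian measures, which governs what can be learned about a covariance from a single realization: a parameter that takes different values at two equivalent measures has no consistent estimator \cite{stein,bachoc}.

By Schoenberg's theorem \cite{schoenberg}, spherical harmonics diagonalize all isotropic covariances at once. Arafat, Porcu, Bevilacqua and Mateu \cite{apbm} used this to characterize equivalence on the \emph{whole} sphere through the $d$-Schoenberg coefficients, and found families in which all distinct parameters give orthogonal measures. Arafat, Gregori and Porcu \cite{agp} computed the $2$-Schoenberg coefficients of the exponential and Askey families, and their plots show that these oscillate (see \cite{ael} for further formulas). For the exponential family the oscillation comes from a conical singularity of the kernel at antipodal pairs of points. This observation is our starting point.

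Data seldom cover the whole sphere, and on a subregion the diagonalization is lost. The usual guide is then Euclidean theory. On a bounded subset of $\RR^d$, $d\le3$, neither the variance nor the range of a Mat\'ern covariance can be estimated consistently \cite{ying,zhang}; see \cite{unified} for a recent efficiency theory and \cite{anderes,bk,pillai} for $d\ge4$. The same holds for Mat\'ern covariances defined through the Laplacian of a compact manifold of dimension at most three \cite{ltb}. It is also known that a singularity of the covariance away from the origin can make equivalence depend on the domain, as for the triangular covariance on an interval \cite{stein}.

This paper solves two problems on Lipschitz regions $D\subset\SS^d$. The first is to decide equivalence on $D$. We give a necessary and sufficient condition when both covariances have positive coefficients and one of them has coefficients comparable to a power of $n+1$. Classical criteria ask for an extension of the difference of the kernels with mixed smoothness \cite{sy,ir}. On an interval, and for even integer spectral exponents, this reduces to the square integrability of a derivative \cite[Ch.~III]{ir}. We obtain an ordinary Sobolev condition in every dimension and for every exponent. We also identify the connected regions on which the criterion of \cite{apbm} remains valid.

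The second problem is the estimation of the range of the exponential and Mat\'ern covariances with great circle distance, for $d=2,3$ and known smoothness. Here the Euclidean answer can fail, and the deciding feature is the way in which $D$ touches $-D$. For the exponential covariance, the range is consistently estimable if and only if $D$ contains two antipodal points. A single pair on the boundary suffices. We find the optimal rate for quasi-uniform and random sites in every region, and we prove that maximum likelihood is efficient for all sites that allow consistent estimation. Orthogonality on the whole sphere already follows from \cite{apbm}, and equivalence on regions without antipodal pairs is the expected analogue of \cite{zhang}. To our knowledge, the geometric criterion, the rates and the limit theorem are new.

The paper is organized as follows. Section \ref{sec2} collects notation and tools. Section \ref{sec3} states the two problems and solves them. Section \ref{sec4} treats the exponential family, including the optimal choice of sites, and compares it with the Askey family.

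\section{The class $\Psi_d$, $d$-Schoenberg coefficients and Gaussian measures}\label{sec2}

Let $\SS^d$ be the unit sphere of $\RR^{d+1}$, let $|\cdot|$ be the Euclidean norm, and let $\theta(x,y)=\arccos\langle x,y\rangle$. Put $B(z,r)=\{x\in\SS^d:|x-z|<r\}$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

We identify a continuous function $g$ on $[0,\pi]$ with the kernel $g(\theta(x,y))$. The class $\Psi_d$ consists of the positive definite kernels of this form with $g(0)=1$, and a \emph{covariance} is a positive multiple of a member of $\Psi_d$. The kernel $g$ acts on the space $\mathcal Y_n$ of spherical harmonics of degree $n$ as multiplication by a number $\widehat g(n)$. Its $d$-Schoenberg coefficients are $b_{n,d}=\widehat g(n)\dim\mathcal Y_n/|\SS^d|$, and it is positive definite if and only if they are nonnegative \cite{schoenberg}. A covariance $\psi$ has \emph{order} $\nu>0$ if $b_{n,d}\asymp(n+1)^{-1-2\nu}$ for all $n\ge0$, that is,
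\begin{equation}\label{order}
\widehat\psi(n)\asymp(n+1)^{-2s},\qquad s:=\nu+d/2 .
\end{equation}

Let $H^t$ be the Sobolev space on $\SS^d$ with norm $\|(1-\Delta)^{t/2}f\|_{L^2}$. Define $H^t(\SS^d\times\SS^d)$ likewise. For an open set $U$ and any real $t$, $H^t(U)$ is the space of restrictions to $U$. Since $(1+a)(1+b)\le(1+a+b)^2$ for $a,b\ge0$, the Hilbert tensor products satisfy
\begin{equation}\label{incl}
H^{2t}(\SS^d\times\SS^d)\subset H^t\otimes H^t,\qquad H^{-t}\otimes H^{-t}\subset H^{-2t}(\SS^d\times\SS^d)\qquad(t\ge0).
\end{equation}

A \emph{region} is the closure $D$ of a nonempty open set $\Omega\subset\SS^d$ which, in a smooth chart near each boundary point, is the set above the graph of a Lipschitz function. It need not be connected, and $D=\SS^d$ is allowed. The set $\Omega\times\Omega$ is again Lipschitz. We use the following form of a lemma of Lions and Ne\v cas.

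\begin{theorem}[\cite{cm,shiyao}]\label{necas}
Let $U$ be a bounded Lipschitz domain in a Euclidean space and $t\in\RR$. If $u$ and its first derivatives belong to $H^{t-1}(U)$, then $u\in H^t(U)$.
\end{theorem}

By a partition of unity this also holds for $U=\Omega\times\Omega$, with derivatives along any finite family of smooth vector fields that spans every tangent space.

For a continuous kernel $G$ and a compact set $E\subset\SS^d$, put
\[
\|G\|_E=\inf\{\|F\|_{H^s\otimes H^s}: F=G\text{ on }E\times E\}\in[0,\infty].
\]
By weak compactness, $\|G\|_E$ is the supremum of $\|G\|_X$ over finite sets $X\subset E$. A covariance $\psi$ of order $\nu$ has reproducing kernel Hilbert space $H^s$, with an equivalent norm. Let $G_X$ be the matrix of $G$ on $X$, and $\|\cdot\|_F$ the Frobenius norm. The restriction theorem for reproducing kernels \cite{aronszajn} gives
\begin{equation}\label{frob}
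\|G\|_X\asymp\|\psi_X^{-1/2}G_X\psi_X^{-1/2}\|_F ,
\end{equation}
with constants that depend only on those in \eqref{order}. If $G$ is isotropic and $|\widehat G(n)|\le a\widehat\psi(n)$ for all $n$, then $a\psi\pm G$ is positive definite, so the matrix in \eqref{frob} has operator norm at most $a$.

We call two covariances \emph{equivalent} or \emph{orthogonal on} $E$ if the laws of the corresponding centred Gaussian fields, restricted to $E$, are so.

\begin{lemma}\label{fh}
Let $\psi_0,\psi_1$ be covariances, with $\psi_0$ of order $\nu$. If $\|\psi_1-\psi_0\|_E=\infty$, they are orthogonal on $E$. If $\|\psi_1-\psi_0\|_E<\infty$ and $\widehat\psi_1(n)>0$ for all $n$, they are equivalent on $E$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the closure in $H^{-s}$ of the finitely supported signed measures on $E$, with the inner product defined by $\psi_0$. By the Feldman--H\'ajek theorem \cite[Ch.~III]{ir}, the laws are equivalent if $\psi_1-\psi_0$ defines a Hilbert--Schmidt operator on $\mathcal H$ without the eigenvalue $-1$, and orthogonal otherwise. By \eqref{frob}, the Hilbert--Schmidt condition is $\|\psi_1-\psi_0\|_E<\infty$. Suppose the operator sends $f$ to $-f$, and let $f_k\to f$ be finitely supported on $E$. With $\Pi_n$ the projection onto $\mathcal Y_n$, we get $\sum_n\widehat\psi_1(n)\|\Pi_nf_k\|_{L^2}^2\to0$. Hence $\Pi_nf=0$ for all $n$, and $f=0$.
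\end{proof}

Let $\MM_\nu(t)=2^{1-\nu}t^\nu\mathcal K_\nu(t)/\Gamma(\nu)$, where $\mathcal K_\nu$ is the modified Bessel function. The Mat\'ern family
\begin{equation}\label{matern}
\psi_{\sigma^2,\alpha}(\theta)=\sigma^2\MM_\nu(\theta/\alpha),\qquad\sigma^2,\alpha>0,
\end{equation}
is valid on spheres only for $0<\nu\le1/2$, and in that case $\MM_\nu$ is completely monotone \cite{gneiting}. The case $\nu=1/2$ is the exponential family. We call $\alpha$ the range, and we put
\[
\beta=\sigma^2\alpha^{-2\nu},\qquad K(x,y)=\MM_\nu(|x-y|),\qquad A(x,y)=|x+y| .
\]

\begin{lemma}\label{dec}
Let $d\le3$ and $0<\nu\le1/2$. Then $K$ and $\psi_{\sigma^2,\alpha}$ have order $\nu$, $|\widehat A(n)|\lesssim(n+1)^{-2s}$, and
\begin{equation}\label{split}
\psi_{\sigma^2,\alpha}=\beta\,\{K+q(\alpha)A+R_\alpha\}.
\end{equation}
Here $q$ is smooth and positive with $q'>0$, and $q(\alpha)=e^{-\pi/\alpha}$ if $\nu=1/2$. Each derivative $\partial_\alpha^iR_\alpha$, $i\ge0$, is bounded in $H^{2s}(\SS^d\times\SS^d)$. All bounds are uniform on compact sets of parameters.
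\end{lemma}

\begin{proof}
We have $\MM_\nu(t)=f_0(t^2)-t^{2\nu}f_1(t^2)$ with $f_0,f_1$ entire and $f_1(0)>0$. Also $\theta=2\arcsin(|x-y|/2)$ and $\pi-\theta=2\arcsin(|x+y|/2)$. So, for any $L$, the kernel $\alpha^{2\nu}\MM_\nu(\theta/\alpha)$ is a finite combination of the kernels $|x-y|^{2\nu+2i}$ and $|x+y|^{1+2i}$, $i\ge0$, plus a $C^{2L}$ kernel, all depending smoothly on $\alpha$. The coefficient of $|x-y|^{2\nu}$ is $-f_1(0)$, as it is for $K$. The coefficient of $|x+y|$ is
\[
q(\alpha)=-\alpha^{2\nu-1}\MM_\nu'(\pi/\alpha)=\frac{2^{1-\nu}\pi^{2\nu-1}}{\Gamma(\nu)}\,t^{1-\nu}\mathcal K_{1-\nu}(t),\qquad t=\pi/\alpha .
\]
Since $(t^{1-\nu}\mathcal K_{1-\nu})'=-t^{1-\nu}\mathcal K_\nu$, we have $q'>0$.

For $a>0$ not an even integer, the eigenvalues of $|x-y|^a$ are \cite{bh}
\[
2^{a+d}\pi^{d/2}\,\frac{\Gamma((d+a)/2)}{\Gamma(-a/2)}\,\frac{\Gamma(n-a/2)}{\Gamma(n+d+a/2)},
\]
and those of $|x+y|^a$ carry the extra factor $(-1)^n$. A $C^{2L}$ kernel has eigenvalues $O(n^{-2L})$. Thus $\partial_\alpha^i\widehat R_\alpha(n)=O(n^{-2s-2})$. This gives the bound in $H^{2s}$, because $\sum n^{d-1}n^{-4}<\infty$. Moreover $\widehat K(n)\sim cn^{-2s}$ with $c>0$. The ratio $\widehat A(n)/\widehat K(n)$ is $o(1)$ if $\nu<1/2$, and it is $-(-1)^n+o(1)$ if $\nu=1/2$, in which case $q<1$. This proves \eqref{order} for large $n$.

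It remains to see that no eigenvalue vanishes. For $K$ this holds because its spectral density in $\RR^{d+1}$ is positive. The function \eqref{matern} is a mixture of the functions $e^{-t\theta}=e^{-t\pi/2}\exp(t\arcsin\cos\theta)$, $t>0$, which are power series in $\cos\theta$ with positive coefficients. Each $\cos^n\theta$ is positive definite and has a positive $n$-th eigenvalue. Uniformity follows by continuity in $\alpha$.
\end{proof}

We shall cut $A$ into dyadic pieces. Let $r_j=2^{-j}$ for $j\ge0$. Fix a smooth function $\zeta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
\[
A^{(j)}=A\,\zeta(A/r_j),\qquad A_j=A^{(j)}-A^{(j+1)} .
\]
For a compact set $D$, let $C_j=\{x\in D:|x+y|\le r_j\text{ for some }y\in D\}$. Let $Z_j$ be a maximal $r_j$-separated subset of $C_j$, and let $\NN_j$ be its cardinality.

\begin{lemma}\label{dyadic}
Let $d\ge1$ and $\nu>0$. For every $k$ we have $|\widehat A_j(n)|\lesssim r_j^{d+1}(1+nr_j)^{-k}$. If $\sum_j|a_j|r_j<\infty$, then
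\[
\Big\|\sum_ja_jA_j\Big\|_D^2\lesssim\sum_ja_j^2\,e_j,\qquad e_j:=r_j^{2-4\nu}\NN_j .
\]
\end{lemma}

\begin{proof}
The kernel $A_j$ is supported where $r_j/4\le A\le r_j$, and its derivatives of order $k$ are $O(r_j^{1-k})$. Eigenvalues are bounded by the $L^1$ norm in one variable. Applying this to $\Delta_y^kA_j$ for each $k\ge0$ proves the first claim.

Take smooth functions $\chi_j$ equal to $1$ on $C_j$, supported in $\bigcup_{z\in Z_j}B(z,3r_j)$, with derivatives of order $k$ of size $O(r_j^{-k})$. Then $F_j(x,y)=\chi_j(x)A_j(x,y)$ agrees with $A_j$ on $D\times D$, and its support has measure $O(r_j^{2d}\NN_j)$. Hence $\|F_j\|_{H^k}\lesssim r_j^{2s-k}e_j^{1/2}$ on $\SS^d\times\SS^d$ for each integer $k\ge0$. Use this with $k=0$ and with some $k>2s$. The part of $F_j$ on which $\sqrt{1-\Delta}\in[2^l,2^{l+1})$ then has $H^{2s}$ norm $O(2^{-\epsilon|j-l|}e_j^{1/2})$, for some $\epsilon>0$. Young's inequality for sequences gives $\|\sum a_jF_j\|_{H^{2s}}^2\lesssim\sum a_j^2e_j$, and \eqref{incl} finishes the proof.
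\end{proof}

\section{Two problems on regions and their solutions}\label{sec3}

\subsection{Statements of the problems}

On the whole sphere, two covariances with positive coefficients are equivalent if and only if \cite{apbm}
\begin{equation}\label{whole}
\sum_{n\ge0}(n+1)^{d-1}\Big(\frac{b_{n,d}(\psi_1)}{b_{n,d}(\psi_0)}-1\Big)^2<\infty .
\end{equation}

\begin{problem}
Let $\psi_0$ have order $\nu$. Find the condition that replaces \eqref{whole} on a region $D$.
\end{problem}

\begin{problem}
A centred Gaussian field with covariance \eqref{matern}, $\nu$ being known, is observed on a set $X_N\subset D$ of $N$ sites. Decide whether $\alpha$ and $\sigma^2$ can be estimated consistently as $N\to\infty$, and find the optimal rate.
\end{problem}

The answers involve three geometric quantities. The first is the probability $p_D(t)$ that a pair of points at distance $t$, moved by a uniformly random orthogonal map, falls in $\Omega\times\Omega$. The other two are the \emph{antipodal index} of a finite set $X$ and the \emph{antipodal energy} of $D$,
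\[
\JJ(X)=\tr\big[(K_X^{-1}A_X)^2\big],\qquad
\EE_\nu(h)=\iint_{D\times D}\frac{\D x\,\D y}{(|x+y|+h)^{2d+4\nu-2}},\quad h\ge0 .
\]
Neither depends on $\sigma^2$ or $\alpha$. In the setting of Lemma \ref{dec}, \eqref{frob} gives $\JJ(X)\asymp\|A\|_X^2$, and $\JJ(X)\lesssim\#X$.

\subsection{Main results}

\begin{theorem}\label{criterion}
Let $d\ge1$ and $\nu>0$, and let $D=\overline\Omega$ be a region. Let $\psi_0$ have order $\nu$, and let $\psi_1$ be a covariance with positive $d$-Schoenberg coefficients. Then $\psi_0$ and $\psi_1$ are equivalent on $D$ if and only if $G=\psi_1-\psi_0$ satisfies
\begin{equation}\label{crit}
G\in H^{d+2\nu}(\Omega\times\Omega).
\end{equation}
The condition is necessary for every covariance $\psi_1$. If $m=d+2\nu$ is an integer, fix $o\in\SS^d$ and put $g(y)=G(o,y)$. Then \eqref{crit} says that $g$ has weak derivatives up to order $m$ on the open set where $p_D(\theta(o,y))>0$, and that
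\begin{equation}\label{explicit}
\sum_{k=0}^m\int_{\SS^d}|\nabla^kg(y)|^2\,p_D(\theta(o,y))\,\D y<\infty .
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{crit} holds, $G$ has an extension in $H^{2s}(\SS^d\times\SS^d)$. This extension is continuous because $2s>d$, so it agrees with $G$ on $D\times D$. Equivalence follows from \eqref{incl} and Lemma \ref{fh}.

Conversely, equivalence provides $F\in H^s\otimes H^s$ with $F=G$ on $D\times D$. Let $L$ run over the rotation fields $x_a\partial_b-x_b\partial_a$, and write $L^x$, $L^y$ for their actions on the two variables. These fields span every tangent space of $\SS^d\times\SS^d$, and fields acting on different variables commute. By isotropy,
\[
L^xG=-L^yG
\]
as distributions. In a product of such fields applied to $G$, the innermost factor acting on either variable can therefore be moved to the other variable, at the cost of a sign.

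Fix an integer $k\ge s$, and let $W$ be a product of at most $2k$ fields. By moving factors we get $WG=\pm U^xV^yG$, where $U$ and $V$ have at most $k$ factors each. On $\Omega\times\Omega$ this equals $\pm U^xV^yF$, and by \eqref{incl}
\[
U^xV^yF\in H^{s-k}\otimes H^{s-k}\subset H^{2s-2k}(\SS^d\times\SS^d).
\]
Thus all derivatives of $G$ of order at most $2k$ lie in $H^{2s-2k}(\Omega\times\Omega)$. By Theorem \ref{necas}, those of order at most $2k-1$ lie in $H^{2s-2k+1}(\Omega\times\Omega)$. After $2k$ such steps we obtain \eqref{crit}.

Let $m=2s$ be an integer. By Theorem \ref{necas} and the same moving of factors, \eqref{crit} holds if and only if $\nabla_y^kG\in L^2(\Omega\times\Omega)$ for $k\le m$. The submersion $(R,y)\mapsto(Ro,Ry)$ from $O(d+1)\times\SS^d$ onto $\SS^d\times\SS^d$ preserves the uniform distributions. It pulls $G$ back to $g(y)$, and $|\nabla_y^kG|$ back to $|\nabla^kg(y)|$. Integration over $R$ gives \eqref{explicit}.
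\end{proof}

\begin{remark}
The integrand in \eqref{explicit} depends on $\theta(o,y)$ alone. So for integer $d+2\nu$ the criterion is one-dimensional, and the region enters only through the distribution of its distances. With translations in place of rotations, the proof of \eqref{crit} also applies to stationary fields on a bounded Lipschitz domain of $\RR^d$ with positive spectral densities, one of them comparable to $(1+|\omega|)^{-d-2\nu}$.
\end{remark}

\begin{proposition}
Let $d\ge1$ and $\nu>0$, and let $D=\overline\Omega$ be a region with $\Omega$ connected. Condition \eqref{whole} characterizes equivalence on $D$ for all pairs of covariances of order $\nu$ if and only if $\Omega\cap(-\Omega)\ne\emptyset$.
\end{proposition}

\begin{proof}
Suppose $\Omega$ contains an antipodal pair. By connectedness, $\theta$ takes every value of $[0,\pi]$ on $\Omega\times\Omega$. Hence finitely many images of $\Omega\times\Omega$ under orthogonal maps cover $\SS^d\times\SS^d$. Since $G$ is invariant, \eqref{crit} holds for $D$ if and only if it holds for $\SS^d$.

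Otherwise $D\cap(-D)$ is a null set. The balls $B(z,r_j/2)$, $z\in Z_j$, are disjoint and lie within $2r_j$ of both $D$ and $-D$. So $r_j^d\NN_j\to0$. Choose an infinite set $S$ of indices with $\sum_{j\in S}r_j^d\NN_j<\infty$, and put $G_j=r_j^{2s-1-d/2}A_j$. For every bounded sequence $(c_j)$, Lemma \ref{dyadic} shows that $G=\sum_{j\in S}c_jG_j$ satisfies $\|G\|_D<\infty$ and $|\widehat G(n)|\lesssim(n+1)^{-2s}$.

We have $\|G_j\|_{L^2}^2\asymp r_j^{4s}$, and the degrees with $n+1\le\epsilon/r_j$ contribute only $O(\epsilon^dr_j^{4s})$ to this. Hence $\|G_j\|_{H^{2s}}\gtrsim1$. Averaging over signs shows that the finite sums $\sum_{j}\pm G_j$, $j\in S$, are unbounded in $H^{2s}(\SS^d\times\SS^d)$. By the closed graph theorem, some bounded sequence $(c_j)$ gives $G\notin H^{2s}(\SS^d\times\SS^d)$. If $\psi_0$ has order $\nu$ and $\epsilon>0$ is small, then $\psi_0+\epsilon G$ has order $\nu$. It is equivalent to $\psi_0$ on $D$ but not on $\SS^d$.
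\end{proof}

We turn to Problem 2. The next theorem reduces it to the growth of the antipodal index, with no assumption on the sites.

\begin{theorem}\label{mle}
Let $d\le3$ and $0<\nu\le1/2$, and let $X_N\subset\SS^d$ be arbitrary sets of $N$ sites.
\begin{itemize}
\item[{\rm(i)}] If $\JJ(X_N)$ does not tend to infinity, neither $\alpha$ nor $\sigma^2$ has a consistent estimator.
\item[{\rm(ii)}] Suppose $\JJ(X_N)\to\infty$. Let $(\widehat\sigma_N^2,\widehat\alpha_N)$ maximize the likelihood over a fixed compact subset of $(0,\infty)^2$ with the true value in its interior. Then the model is locally asymptotically normal, and
\[
v_N^{-1/2}(\widehat\alpha_N-\alpha)\Longrightarrow N(0,1),\qquad v_N\asymp1/\JJ(X_N),
\]
where $v_N$ is the Cram\'er--Rao bound for $\alpha$ with $\sigma^2$ unknown. The same holds with the roles of $\alpha$ and $\sigma^2$ exchanged.
\end{itemize}
\end{theorem}

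\begin{proof}
Write $X=X_N$ and $\JJ=\JJ(X_N)$. We use the parameter $\eta=(\beta,\gamma)$, where $\gamma=\beta q(\alpha)$. A compact rectangle in $(\beta,\alpha)$ that contains the parameter set becomes a convex trapezoid $T$. Let $\eta_0$ be the true value and $\delta=\eta-\eta_0$. Let $\Sigma_\eta$ be the covariance matrix, and put $B_\eta=\Sigma_{\eta_0}^{-1/2}\Sigma_\eta\Sigma_{\eta_0}^{-1/2}$. By Lemma \ref{dec}, the eigenvalues of $B_\eta$ lie in a fixed compact subset of $(0,\infty)$. With $\xi$ a standard Gaussian vector, the log-likelihood ratio is
\[
\ell(\eta)-\ell(\eta_0)=Q(\eta)-\Lambda(\eta),
\]
where
\[
Q(\eta)=\tfrac12\big\{\xi^\top(I-B_\eta^{-1})\xi-\tr(I-B_\eta^{-1})\big\},\qquad
\Lambda(\eta)=\tfrac12\big\{\log\det B_\eta+\tr(B_\eta^{-1}-I)\big\}.
\]
The Kullback--Leibler divergence $\Lambda(\eta)$ is comparable to $\|B_\eta-I\|_F^2$.

(i) Take two parameters with the same $\beta$ and different $\alpha$, hence different $\sigma^2$. By \eqref{frob} and \eqref{split}, their divergence is $O(1+\JJ)$. It is bounded along a subsequence, so no sequence of tests separates them.

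(ii) Cover the sphere by finitely many closed caps of geodesic radius $1$. One of them contains a fixed proportion of the sites, and on pairs of points of that cap $A$ agrees with a smooth kernel. Restricting to it and using \eqref{frob}, we get
\begin{equation}\label{cap}
|b|\sqrt N\lesssim\|bK+aA\|_X+|a|,\qquad a,b\in\RR .
\end{equation}
By the triangle inequality, $|a|\sqrt\JJ$ obeys the same bound. Put $\rho(\delta)=(N\delta_1^2+\JJ\delta_2^2)^{1/2}$, so that $|\delta|=o(\rho(\delta))$ uniformly in $\delta$. The remainder in \eqref{split} contributes $O(|\delta|)$ to $\|B_\eta-I\|_F$ and to $\|\delta\cdot\nabla B_{\eta_0}\|_F$. Thus, for large $N$, with $I_N$ the Fisher information matrix at $\eta_0$,
\begin{equation}\label{kl}
\Lambda(\eta)\asymp\rho(\delta)^2\quad(\eta\in T),\qquad
\delta^\top I_N\delta=\tfrac12\|\delta\cdot\nabla B_{\eta_0}\|_F^2\asymp\rho(\delta)^2 .
\end{equation}

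By Lemma \ref{dec}, each derivative of $B_\eta$ has bounded operator norm. Its Frobenius norm is $O(\sqrt N)$ for $\partial_\beta$, $O(\sqrt\JJ)$ for $\partial_\gamma$, and $O(1)$ for derivatives of order at least two. By the product rule, each derivative of $B_\eta^{-1}$ has Frobenius norm $O(\sqrt N)$, and $O(\sqrt\JJ)$ if it involves $\partial_\gamma$. The corresponding derivatives of $Q$ are centred, and their standard deviations obey the same bounds. The Sobolev embedding $H^2(T)\subset C(T)$ transfers these bounds, in probability, to the suprema over $T$. Since $Q(\eta_0)=0$, we obtain, uniformly on $T$,
\begin{equation}\label{noise}
|Q(\eta)|\le O_P(1)\rho(\delta),\qquad|Q(\eta)-\delta\cdot\nabla Q(\eta_0)|\le O_P(1)\rho(\delta)|\delta| .
\end{equation}
As $\ell(\widehat\eta)\ge\ell(\eta_0)$, \eqref{kl} and \eqref{noise} give $\rho(\widehat\eta-\eta_0)=O_P(1)$.

On a set $\{\rho(\delta)\le M\}$ we have $|\delta|\to0$. The matrix $B_\eta-I$ has operator norm $O(|\delta|)$, and it differs from $\delta\cdot\nabla B_{\eta_0}$ by $O(|\delta|^2)$ in Frobenius norm. Therefore, uniformly on this set,
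\[
\ell(\eta)-\ell(\eta_0)=\delta\cdot\nabla Q(\eta_0)-\tfrac12\delta^\top I_N\delta+o_P(1).
\]
If $\delta^\top I_N\delta=1$, then $\delta\cdot\nabla Q(\eta_0)$ is a centred Gaussian quadratic form of variance one whose eigenvalues tend to zero uniformly. Lyapunov's theorem and the Cram\'er--Wold device give $I_N^{-1/2}\nabla Q(\eta_0)\Longrightarrow N(0,I)$. This proves local asymptotic normality. Comparing $\ell(\widehat\eta)$ with the value of $\ell$ at $\eta_0+I_N^{-1}\nabla Q(\eta_0)$ yields
\[
I_N^{1/2}(\widehat\eta-\eta_0)=I_N^{-1/2}\nabla Q(\eta_0)+o_P(1).
\]
Finally, $\alpha$ and $\sigma^2$ are smooth functions of $\eta$ with nonzero derivative in $\gamma$. By \eqref{kl} and $\JJ\lesssim N$, their Cram\'er--Rao bounds are comparable to $1/\JJ$. The delta method applies, because its error is $O_P(1/\JJ)$.
\end{proof}

By the local asymptotic minimax theorem \cite{vdv}, neither the rate nor the variance in (ii) can be improved. It remains to compute the index. We call the sites \emph{quasi-uniform} in $D$ if they are at least $cN^{-1/d}$ apart and every point of $D$ is within $CN^{-1/d}$ of one of them. We call them \emph{random} if they are independent of each other and of the field, with a common density on $D$ bounded away from $0$ and $\infty$.

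\begin{theorem}\label{energy}
Let $d\in\{2,3\}$ and $0<\nu\le1/2$, and let $D$ be a region.
\begin{itemize}
\item[{\rm(i)}] Two distinct members of the family \eqref{matern} are equivalent on $D$ if and only if they have the same $\beta$ and $\EE_\nu(0)<\infty$.
\item[{\rm(ii)}] For quasi-uniform sites, $1+\JJ(X_N)\asymp\EE_\nu(N^{-1/d})$. For random sites, the ratio of the two sides and its reciprocal are bounded in probability.
\end{itemize}
Consequently, if $\EE_\nu(0)<\infty$, no choice of sites in $D$ allows consistent estimation of $\alpha$ or $\sigma^2$. If $\EE_\nu(0)=\infty$, the optimal rate for quasi-uniform or random sites is $\EE_\nu(N^{-1/d})^{-1/2}$, and maximum likelihood attains it.
\end{theorem}

\begin{proof}
Since $D$ is Lipschitz, $D\cap B(x,r)$ contains a ball of radius $cr$ whenever $x\in D$ and $r\le1$. This is the only property of $D$ that we use.

\emph{Step 1: the energy.} Let $w(r)$ be the measure of $\{(x,y)\in D\times D:|x+y|\le r\}$. Covering $C_j$ by the balls $B(z,r_j)$, $z\in Z_j$, gives $w(r_j)\lesssim r_j^{2d}\NN_j$. For each $z\in Z_j$ choose $y\in D$ with $|z+y|\le r_j$. The sets $(D\cap B(z,r_j/2))\times(D\cap B(y,r_j/2))$ are disjoint, so $r_j^{2d}\NN_j\lesssim w(2r_j)$. For $0\le t\le2$,
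\[
(t+r_J)^{2-4s}\asymp1+\sum_{j\le J}r_j^{2-4s}\,\mathbf 1\{t\le r_j\}.
\]
Integrating with $t=|x+y|$, we obtain
\begin{equation}\label{sum}
\EE_\nu(r_J)\asymp1+\sum_{j\le J}e_j .
\end{equation}

\emph{Step 2: the upper bound.} Write $A=(A-A^{(0)})+\sum_{j<J}A_j+A^{(J)}$. The first term is smooth, and Lemma \ref{dyadic} bounds the second. Summing the eigenvalue bound of that lemma over $j\ge J$ gives
\[
|\widehat{A^{(J)}}(n)|\lesssim\min\{r_J,(n+1)^{-1}\}^{d+1}\le r_J^{1-2\nu}(n+1)^{-2s}.
\]
For finite $X\subset D$, the matrix $K_X^{-1/2}A_X^{(J)}K_X^{-1/2}$ thus has operator norm $O(r_J^{1-2\nu})$. Its rank is at most $\#(X\cap C_J)$. Hence
\begin{equation}\label{upper}
\JJ(X)\lesssim1+\sum_{j<J}e_j+r_J^{2-4\nu}\,\#(X\cap C_J).
\end{equation}
Lemma \ref{dyadic} also gives $\|A\|_D^2\lesssim1+\sum_je_j$ directly.

\emph{Step 3: local contrasts.} Let $j$ be large and $z\in Z_j$. Near $z$ use the coordinate $u=r_j^{-1}P_zx$, where $P_z$ is the orthogonal projection onto the tangent plane at $z$. Both $D$ and $-D$ come within $r_j$ of $z$. So the images of $D\cap B(z,2r_j)$ and $(-D)\cap B(z,2r_j)$ contain balls of a fixed radius. Passing to smaller balls, we may assume that they have radius $a$ and centres $b,b'$ with $3a\le|b-b'|\le4$, where $a>0$ depends only on $D$.

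Since $d\ge2$, there is a unit vector $e$ orthogonal to $b-b'$. Consider the third differences
\[
\mu=\sum_{i=0}^3(-1)^i\binom3i\delta_{b+ite},\qquad\mu'=\sum_{i=0}^3(-1)^i\binom3i\delta_{b'+ite}.
\]
They annihilate polynomials of degree at most two. Expanding $\sqrt{|b-b'|^2+h^2}$ in powers of $h$ gives
\[
\iint|u-u'|\,\mu(\D u)\,\mu'(\D u')=-45\,t^6|b-b'|^{-5}+O(t^8).
\]
Fix $t<a/4$ so small that this is bounded away from zero, uniformly in $b,b'$.

The construction is stable. Fix a finite set in the ball of radius $a/2$ about the origin that is unisolvent for quadratic polynomials, and translate it to $b$ and to $b'$. Move these points and the atoms of $\mu,\mu'$ by at most $\epsilon$. The moments of degree at most two change by $O(\epsilon)$, and we can cancel them by placing masses $O(\epsilon)$ on the moved unisolvent sets. For a small fixed $\epsilon$, the double integral stays away from zero. Furthermore, $r_j^{-1}|x-x'|=|u-u'|+O(r_j)$ on $B(z,2r_j)$.

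Now return to the sphere, and reflect the second measure through the origin. For $j\ge j_0$ and $z\in Z_j$, we have found a bounded number of balls in $D$, with radii comparable to $r_j$, that have the following property. Call $(j,z)$ \emph{occupied} if $X$ meets all of them. In that case there are signed measures $\mu_{j,z}$ on $X\cap B(z,2r_j)$ and $\mu'_{j,z}$ on $X\cap B(-z,2r_j)$, of uniformly bounded total variation, which annihilate quadratic polynomials in $P_zx$ and satisfy
\begin{equation}\label{contrast}
\Big|\iint A\,\D\mu_{j,z}\,\D\mu'_{j,z}\Big|\gtrsim r_j .
\end{equation}

\emph{Step 4: the lower bound.} We claim that, summing over occupied pairs,
\begin{equation}\label{bessel}
\sum_{j,z}r_j^{-2\nu}|\mu_{j,z}(f)|^2\lesssim\|f\|_{H^s}^2 .
\end{equation}
Let $f_l$ be the part of $f$ with degrees $2^l\le n+1<2^{l+1}$. For fixed $j$, the balls $B(z,3r_j)$ have bounded overlap. If $l\le j$, the Bramble--Hilbert lemma gives
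\[
\sum_z|\mu_{j,z}(f_l)|^2\lesssim r_j^{6-d}\|f_l\|_{H^3}^2\lesssim r_j^{6-d}2^{6l}\|f_l\|_{L^2}^2 .
\]
If $l>j$, we use the scaled Sobolev inequality $|f_l(x)|^2\lesssim\sum_{k\le3}r_l^{2k-d}\|\nabla^kf_l\|_{L^2(B(x,r_l))}^2$, which bounds the same sum by $C2^{ld}\|f_l\|_{L^2}^2$. As $3-s\ge\nu$, in both cases
\[
\Big(\sum_zr_j^{-2\nu}|\mu_{j,z}(f_l)|^2\Big)^{1/2}\lesssim2^{-\nu|j-l|}\|f_l\|_{H^s}.
\]
Summation over $l$ and Young's inequality prove \eqref{bessel}. The same bound holds for the $\mu'_{j,z}$.

We thus have two bounded maps from $H^s$ to $\ell^2$. Apply their tensor product to any $F\in H^s\otimes H^s$ that equals $A$ on $X\times X$, and keep only the diagonal entries. By \eqref{contrast},
\begin{equation}\label{lower}
\JJ(X)\gtrsim\sum_{(j,z)\text{ occupied}}r_j^{2-4\nu}.
\end{equation}

\emph{Step 5: conclusion.} Any finite collection of pairs $(j,z)$ with $j\ge j_0$ is occupied by some finite $X\subset D$. So \eqref{sum}, Step 2 and \eqref{lower} show that
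\begin{equation}\label{finite}
\|A\|_D<\infty\quad\Longleftrightarrow\quad\EE_\nu(0)<\infty .
\end{equation}
If two members of the family have different $\beta$, the norm of their difference on $D$ is infinite by \eqref{split} and \eqref{cap}. If they have the same $\beta$, they have different $q(\alpha)$, and \eqref{finite} decides whether the norm is finite. Lemma \ref{fh} now gives (i).

For (ii), choose $J$ with $r_J\asymp N^{-1/d}$. For quasi-uniform sites, $\#(X_N\cap C_J)\lesssim\NN_J$. Also, for a fixed $j_1$, all pairs with $j_0\le j\le J-j_1$ are occupied. By the definition of the energy, $\EE_\nu(r_{J-j_1})\asymp\EE_\nu(r_J)$. The claim follows from \eqref{sum}, \eqref{upper} and \eqref{lower}.

For random sites, $\#(X_N\cap C_J)$ has expectation $O(\NN_J)$, and Markov's inequality gives the upper bound. A pair $(j,z)$ is unoccupied with probability at most $C\exp(-cNr_j^d)$. This is below a given $\epsilon$ for $j\le J-j_1(\epsilon)$. By Markov's inequality again, with probability at least $1-2\epsilon$ the occupied pairs carry at least half of $\sum_{j_0\le j\le J-j_1}e_j$. This gives the lower bound.

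The last assertions follow from (i) and from Theorem \ref{mle}, applied conditionally on the sites in the random case.
\end{proof}

Suppose that $d=2$ and $\NN_j\asymp r_j^{-\kappa}$. By \eqref{sum}, the range is estimable if and only if $\nu\ge(2-\kappa)/4$. The optimal rate is $N^{-(\kappa+4\nu-2)/4}$ above this threshold and $(\log N)^{-1/2}$ at it. Table \ref{tab} lists four examples. In them $C_j$ is, respectively, a band of fixed width, a band of width about $r_j$, two lenses of size about $r_j^{1/2}\times r_j$, and two sectors of diameter about $r_j$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Region of $\SS^2$ & $\kappa$ & Range estimable & Rate for $\nu=1/2$\\
\midrule
Cap larger than a hemisphere & $2$ & $0<\nu\le1/2$ & $N^{-1/2}$\\
Hemisphere & $1$ & $1/4\le\nu\le1/2$ & $N^{-1/4}$\\
Two caps of radius $a<\pi/4$, centres $\pi-2a$ apart & $1/2$ & $3/8\le\nu\le1/2$ & $N^{-1/8}$\\
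Lune of angle less than $\pi$ & $0$ & $\nu=1/2$ & $(\log N)^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Estimation of the Mat\'ern range from $N$ quasi-uniform or random sites.}\label{tab}
\end{table}

\section{On the exponential and Askey families}\label{sec4}

We now specialize to the two families studied in \cite{agp}. Throughout this section $d\in\{2,3\}$ and $\nu=1/2$.

\subsection{Exponential Family}

For the covariance $\sigma^2e^{-\theta/\alpha}$ the criterion is purely set-theoretic, and the best sites can be described.

\begin{proposition}\label{expo}
\begin{itemize}
\item[{\rm(i)}] The range $\alpha$ can be estimated consistently from sites in a region $D$ if and only if $D$ contains two antipodal points.
\item[{\rm(ii)}] For any sites in $\SS^d$ with $\JJ(X_N)\to\infty$,
\begin{equation}\label{best}
\liminf_{N\to\infty}Nv_N\ge\frac{8\alpha^4}{\pi^2}\sinh^2\frac\pi\alpha .
\end{equation}
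If $X_N=-X_N$, then $\JJ(X_N)\to\infty$ and $Nv_N$ converges to the right-hand side, wherever the pairs are placed.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $e_j=\NN_j$. If $D$ contains an antipodal pair, then $\NN_j\ge1$ for all $j$. Otherwise $\NN_j=0$ for large $j$, by compactness. Apply \eqref{sum} and Theorem \ref{energy}.

(ii) Put $K^-(x,y)=K(x,-y)$, a kernel with eigenvalues $(-1)^n\widehat K(n)$. The proof of Lemma \ref{dec} shows that $A+K^-\in H^{2s}(\SS^d\times\SS^d)$. So the covariance equals $\beta(K-qK^-)$, with $q=e^{-\pi/\alpha}$, up to a remainder with the same bounds as in \eqref{split}. After multiplication on both sides by $K_X^{-1/2}$, the covariance matrices, their inverses and their derivatives have bounded operator norm. Dropping the remainder changes them by $O(1)$ in Frobenius norm, and hence changes the Fisher information by $O(\sqrt N)$.

The eigenvalues $t_1,\dots,t_N$ of $K_X^{-1}K_X^-$ lie in $[-1,1]$. Without the remainder, a fixed linear map turns the data into independent variables with variances $\beta(1-qt_i)$. Put $u_i=t_i/(1-qt_i)$, with mean $\bar u$. The information about $q$ with $\beta$ unknown is then
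\[
\frac1{q'(\alpha)^2v_N}=\frac12\sum_{i=1}^N(u_i-\bar u)^2+O(\sqrt N).
\]
The $u_i$ lie in an interval of length $2/(1-q^2)$, so the sum is at most $N/(1-q^2)^2$. Since $q'(\alpha)=\pi q/\alpha^2$, this is \eqref{best}. If $X=-X$, then $K_X^{-1}K_X^-$ is the permutation matrix of the antipodal map. Half of the $t_i$ equal $1$ and half equal $-1$, so the bound on the sum is attained. Also $\|K^-\|_X^2\asymp N$, whence $\JJ(X_N)\to\infty$.
\end{proof}

\begin{remark}
For an arbitrary compact set $D$, the range is estimable if $D\cap(-D)$ is infinite, by {\rm(ii)}. It is not estimable if $D\cap(-D)$ is empty, since $A$ then agrees with a smooth kernel on $D\times D$. In between, some thickness is needed. On a meridian from pole to pole the field is an Ornstein--Uhlenbeck process on $[0,\pi]$, whose range is not estimable \cite{ying}. By {\rm(i)}, it becomes estimable on every lune around that meridian.
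\end{remark}

\begin{remark}
The constant in \eqref{best} grows exponentially as $\alpha\to0$, so at realistic sample sizes the effect concerns ranges comparable to the radius of the sphere. This is consistent with the simulations in \cite{jj}, where the great circle exponential model clearly outperformed the chordal one for a large range.
\end{remark}

\subsection{Askey Family}

The Askey covariance $\sigma_1^2(1-\theta/c)_+^\tau$ with $0<c<\pi$ is \emph{locally supported}, that is, it vanishes near $\theta=\pi$. In Euclidean space it provides a sparse equivalent of the exponential covariance when $\tau>d+1/2$ \cite{bffp}. On the sphere, the existence of such a substitute depends on the region.

\begin{proposition}
Let $D$ be a region. If $D$ contains two antipodal points, then $\sigma^2e^{-\theta/\alpha}$ is orthogonal on $D$ to every locally supported covariance. Otherwise it is equivalent on $D$ to every Askey covariance with $0<c<\pi$, $\tau>d+1/2$ and $\sigma_1^2\tau/c=\sigma^2/\alpha$.
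\end{proposition}

\begin{proof}
Suppose that a locally supported covariance $\psi_1$ is equivalent on $D$ to the exponential one. By Theorem \ref{criterion}, their difference lies in $H^{2s}(\Omega\times\Omega)$. Multiply it by the smooth function $\zeta(A/r)$, with $r$ so small that $\psi_1$ vanishes and $K$ is smooth near its support. By \eqref{split}, $A\,\zeta(A/r)\in H^{2s}(\Omega\times\Omega)$, and so $\|A\|_D<\infty$. By \eqref{finite} and the proof of Proposition \ref{expo}(i), $D$ contains no antipodal pair.

Now let $D$ contain no antipodal pair, so that $p_D$ vanishes near $\pi$. The Askey function with $\tau=2$ has positive $3$-Schoenberg coefficients \cite{bcx}. The same follows for $\tau>2$ by mixing over smaller supports. It follows for $d=2$ as well, because the Gegenbauer polynomial $C_n^1$ has nonnegative Legendre coefficients, the $n$-th being positive. It remains to check \eqref{explicit} with $m=d+1$. At the origin the linear terms of the two covariances cancel. The first irregular term is then $\theta^3$, whose derivatives of order $d+1$ are $O(\theta^{2-d})$ and are square integrable for $d\le3$. At $\theta=c$ the derivatives of order at most $d+1$ are square integrable because $\tau>d+1/2$. Theorem \ref{criterion} gives equivalence.
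\end{proof}

\end{document}
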